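# The Price of a Common Shock: Estimation-Regret Trade-off Under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A network experiment observes $N$ outcomes per round, so its error ought to shrink like $1/\sqrt N$. In the adversarial model of Zhang and Wang (2024), one arbitrary shock per round is added to every outcome, and averaging does not remove it. We ask whether interfering units can still serve as controls for one another, and at what price. We consider known networks of average degree at most $d$ in which no unit influences more than half of the population, with arbitrary interference between neighbors. For $K$ arms, large $N$ and a feasible regret budget $R\gtrsim (Kd)^2$, the optimal worst-case squared error is, up to universal constants,
$$\frac{K}{NR}\Big(d+\frac{d^2}{\log R}\Big).$$
The price thus falls from nearly $d^2$ to $d$, but only at a budget exponential in $d$. We also determine the minimax regret, which for fixed $K$ and $d$ has order $\min\{\sqrt T,N^{-1/3}T^{2/3}\}$ once $T\gtrsim\sqrt N$. For maximum degree $d$, the worst-case price lies between $d$ and $d\log d$.

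## 1 Introduction

Under network interference, treating one individual changes the outcomes of others. An experimenter who compares population-wide policies over many rounds has two goals: to estimate the average treatment effects (ATEs), and to keep the regret low. Zhang and Wang (2024) formalized this conflict in their `MAB-N` framework. They showed that the best attainable product of the error and the square root of the regret scales as the square root of the number of arms.

They also examined the population size $N$. When each arm is realized by a single assignment, averaging over units improves their trade-off by a factor $\sqrt N$. They then add an adversarial term $f_t$ to every outcome of round $t$, and remark that the dependence on $N$ carries over. We will see that it does not: a policy confined to the population-wide arms gains nothing from $N$.

This leaves a natural question. The shock is only one number per round, against $N$ observations. *Can the experimenter recover the factor $\sqrt N$ by using some units as controls for the others, and what does the network charge for this?* The difficulty is that a unit is a valid control only if its whole neighborhood repeats an earlier treatment pattern. Assignments that produce such repetitions may also be worse than every arm under study. We prove the following.

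- Relative to the shock-free problem, the squared error at regret budget $R$ is multiplied by $\Theta(d+d^2/\log R)$ on the worst network of average degree $d$. The lower bound holds for all adaptive policies and all estimators.
- The algorithm `SHAP-TSN` attains this frontier and the minimax regret. It averages difference-in-differences estimates over the orders in which a treatment could be rolled out.
- For maximum degree $d$, the factor is $O(d\log d)$, and it is $\Omega(d)$ on almost every large $d$-regular network. Repeating the best known one-round design guarantees only $O(d^2)$.

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 states the lower bound and the frontier, and Section 5 gives the algorithm. Section 6 treats bounded degree, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

Our results connect two lines of research. The first studies the estimation-regret trade-off. Simchi-Levi and Wang (2023) introduced it, and Zhang and Wang (2024) brought it to the interference bandits of Agarwal et al. (2024) and Jia et al. (2024). Wang et al. (2025) allow fully adversarial outcomes, with bounds that do not improve with $N$. Ma, Cai and Wei (2026) obtain general lower bounds by comparing the information about a fixed family of perturbations with its cost in regret. We use the same accounting, but we hide the perturbation in nuisance parameters in a way that depends on the learner's past actions. Additive shocks also appear in semiparametric bandits (Krishnamurthy et al., 2018), which have one observation per round. Regret of order $T^{2/3}$ is familiar from partial monitoring (Bartók et al., 2014).

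The second line designs network experiments. For one round and arbitrary neighborhood interference, Kandiros et al. (2024) estimate the global effect with variance $O(\lambda/N)$, where $\lambda$ is the top eigenvalue of the two-hop graph. Kandiros, Harshaw and Sävje (2026) refine this bound and prove lower bounds. Rollouts have been studied with time effects but no interference (Xiong et al., 2019), and with low-degree or parametric interference (Cortez et al., 2022; Boyarsky et al., 2023).

We borrow several ideas. Averaging over orders is due to Shapley (1953), and the resulting arcsine allocation resembles the fingerprinting codes of Tardos (2003). The lower bound uses the Occam bound of Blumer et al. (1987) and a sequential Hellinger inequality in the spirit of Jayram (2009).

## 3 Framework

**MAB under network interference with a common shock.** There are units $\mathcal U=[N]$, treatments $\mathcal K=\{0,\dots,K-1\}$ with $2\le K\le T$, and a known undirected network. Let $\Gamma_i$ consist of unit $i$ and its neighbors. In round $t\in[T]$ the learner plays a super arm $A_t\in\mathcal K^{\mathcal U}$ and observes
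$$r_{i,t}=Y_i(A_t)+f_t+\eta_{i,t},\qquad i\in\mathcal U .$$
The potential outcome $Y_i(A)\in[0,1]$ is an arbitrary function of the treatments on $\Gamma_i$. The shocks $f_t$ are unknown and fixed in advance. The noises are i.i.d., centered and 1-sub-Gaussian, and all potential rewards lie in $[0,1]$. An instance $\nu$ specifies $Y$, $f$ and the noise law. This is the adversarial model of Zhang and Wang, with interference carried by the edges of the network.

The arm space $\mathcal U_{\mathcal E}$ consists of the $K$ switchback arms $S_a=(a,\dots,a)$, as in their Example (iii). Write $\bar Y=\frac1N\sum_iY_i$ and $\Delta^{(a,b)}=\bar Y(S_a)-\bar Y(S_b)$. On a given network, a policy $\pi$ and an estimator $\hat\Delta$ have worst-case regret and error
$$\mathcal R(\pi)=\sup_\nu\mathbb E\sum_{t=1}^T\Big(\max_a\bar Y(S_a)-\bar Y(A_t)\Big),\qquad e(\pi,\hat\Delta)=\sup_\nu\max_{a,b}\mathbb E\big|\hat\Delta^{(a,b)}-\Delta^{(a,b)}\big|.$$

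**Additional notation.** We write $\Gamma(V)=\bigcup_{j\in V}\Gamma_j$ and $Y(A)=(Y_i(A))_{i\in\mathcal U}$. Norms are Euclidean and $\log$ is natural. The symbols $O,\Omega,\Theta$ hide universal constants only.

### 3.1 Motivation: the hardness of switchbacks under a common shock

Without shocks, a budget $R$ buys squared error of order $K/(NR)$. With shocks, the factor $N$ can be lost entirely.

**Proposition 1.** *Suppose that either (a) $\pi$ plays only arms of $\mathcal U_{\mathcal E}$, or (b) some unit is adjacent to all others. Then $\mathcal R(\pi)=\Omega(\sqrt{KT})$. Moreover, if $R\ge K$ and $\mathcal R(\pi)\le R$, then $e(\pi,\hat\Delta)=\Omega(\sqrt{K/R})$ for every $\hat\Delta$.*

### 3.2 Setting: experimenting outside the arm space

We remove both obstacles. The learner may play any super arm, while the benchmark and the estimands remain those of $\mathcal U_{\mathcal E}$. The network belongs to
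$$\mathcal G(N,d)=\{\text{networks on }[N]\text{ with average degree}\le d\text{ and }|\Gamma_i|\le N/2\text{ for all }i\}.$$
This class allows very large hubs, and it contains networks with no useful clustering.

### 3.3 Goal: the price of the shock

We seek the smallest error that can be guaranteed on every network in $\mathcal G(N,d)$ with regret of order $R$. The answer involves
$$\kappa(R)=d+\frac{d^2}{\log R},\qquad \varepsilon(R)=\sqrt{\frac{K\kappa(R)}{NR}} .$$
Let $R^\star>1$ be the solution of
$$R^\star=\min\Big\{\sqrt{KT},\ \big(K\kappa(R^\star)/N\big)^{1/3}T^{2/3}\Big\}.$$
It is unique because $\kappa$ decreases. For $R>1$, we have $R\ge R^\star$ if and only if $R\ge\min\{\sqrt{KT},T\varepsilon(R)\}$.

## 4 Pareto-optimality

**Condition 1.** *(a) $d\ge5$ and $(20Kd)^2\le R\le T$. (b) $N\ge C_0d^5\min\{R,2^d\}\log K$, where $C_0$ is a sufficiently large universal constant.*

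Part (b) is needed only for the lower bound. For fixed $K$ and $d$, it holds for all budgets once $N$ is large.

**Theorem 2.** *Under Condition 1, there is a network in $\mathcal G(N,d)$ on which:*

*(i) every pair $\{\pi,\hat\Delta\}$ with $\mathcal R(\pi)\le R$ has $e(\pi,\hat\Delta)=\Omega(\varepsilon(R))$;*

*(ii) every policy has $\mathcal R(\pi)=\Omega\big(\min\{R,\ \sqrt{KT},\ (K\kappa(R)/N)^{1/3}T^{2/3}\}\big)$.*

**The challenge of the proof.** A learner with a very large budget really does achieve the price $d$. The hard instances must therefore leak information at a rate that grows with the number of assignments already tried. Yet these instances must be fixed in advance, while the learner chooses its assignments adaptively.

**The sketch of the proof.** Each unit follows $\Theta(d)$ hubs. A random value is attached to every non-constant treatment pattern on these hubs, and this value is shared by all units following the same hubs. A first visit to a pattern then reveals little. In the analysis, we may shift the value of the pattern by a label chosen at that first visit. If the labels of all units nearly agree in every round, the treatment effect looks like a common shock.

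We therefore need each unit to estimate the overall treatment frequencies of the hubs, and to give the same answer whenever it sees the same pattern. The local frequency has squared error of order $1/d$, which yields the price $d$. A unit can do better by using the history. Half of its hubs locate an assignment in the history within relative distance $O(\log R/d)$ of the current one. The other half estimate the difference between the two. The squared error drops to $O(\log R/d^2)$. Appendices A and B give the details.

**Theorem 3 (Pareto frontier).** *Assume Condition 1 and $R\ge R^\star$. Regret $O(R)$ and error $O(\varepsilon(R))$ are simultaneously attainable on every network in $\mathcal G(N,d)$. On some such network, regret at most $R$ forces error $\Omega(\varepsilon(R))$. If Condition 1 holds at $R=R^\star$, then*
$$\max_{\mathcal G(N,d)}\ \inf_\pi\ \mathcal R(\pi)=\Theta(R^\star).$$

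Along this frontier, $\sqrt R\,e$ has order $\sqrt{K\kappa(R)/N}$. In contrast to the frontier of Zhang and Wang, the product depends on the budget. The regret also behaves differently. For fixed $K$ and $d$, it grows like $N^{-1/3}T^{2/3}$ for $\sqrt N\lesssim T\lesssim N^2$. Beyond $T\asymp N^2$, controls are no longer worth their cost, and $N$ units incur the same order of regret as one.

## 5 Algorithm

Our algorithm uses **Shap**ley weights in **T**wo **S**tages under **N**etwork interference (`SHAP-TSN`). Its core is a routine that compares $S_a$ with $S_0$ and cancels the shocks exactly.

Partition the units into classes $V_1,\dots,V_q$. The units of $F_c=\mathcal U\setminus\Gamma(V_c)$ are unaffected by the treatments in $V_c$, so they are controls for class $c$. Define
$$u_c=\frac{\mathbf 1}{N}-\frac{\mathbf 1_{F_c}}{|F_c|}\in\mathbb R^N,\qquad Q=\sum_{c=1}^q\frac1{|F_c|}.$$
Appendix C constructs a partition with $q\le5d$ and $|F_c|\ge N/2$ for all $c$.

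Group the classes into $J=\lceil q/k\rceil$ consecutive blocks of size at most $k=\lfloor\frac12\log_2R\rfloor$. For a block $\mathcal B$ and $x\subseteq\mathcal B$, let $A^{\mathcal B,x}$ follow $S_a$ on all earlier blocks and on the classes in $x$, and follow $S_0$ elsewhere. Set
$$v_{\mathcal B,x}=\binom{|\mathcal B|}{|x|}^{-1}\Big(\operatorname*{avg}_{c\in x}u_c-\operatorname*{avg}_{c\in\mathcal B\setminus x}u_c\Big),\qquad \Lambda=6\sqrt{JQ},\qquad \sigma^2=\frac{144KJQ}{R},$$
where an empty average is zero.

> **`Compare`$(a)$.** For each $(\mathcal B,x)$ with $v_{\mathcal B,x}\neq0$, play $A^{\mathcal B,x}$ for $\lceil R\|v_{\mathcal B,x}\|/(4K\Lambda)\rceil$ rounds, and let $\bar r_{\mathcal B,x}\in\mathbb R^N$ be the average reward vector. Return $\sum_{\mathcal B,x}\langle v_{\mathcal B,x},\bar r_{\mathcal B,x}\rangle$.
>
> **`SHAP-TSN`$(R)$.**
>
> 1. Run MOSS (Lemma 12) for $2K$ pulls, where a pull of $a$ returns `Compare`$(a)/\sigma$. Let $X_a$ be the first output of `Compare`$(a)$, and report $\hat\Delta^{(a,b)}=X_a-X_b$.
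> 2. If $T\sigma\le\sqrt{KT}$, choose one of the last $K$ pulls uniformly at random and play its switchback arm in all remaining rounds. Otherwise, run INF (Lemma 12) on $\mathcal U_{\mathcal E}$ with reward $\frac1N\sum_ir_{i,t}$.

**Theorem 4 (ATE estimation upper bound).** *Under Condition 1(a), on every network in $\mathcal G(N,d)$, the estimates of `SHAP-TSN` are unbiased and $e(\pi,\hat\Delta)=O(\varepsilon(R))$.*

**Theorem 5 (Regret upper bound).** *Under the same assumptions, $\mathcal R(\pi)\le R+O(\min\{\sqrt{KT},T\varepsilon(R)\})$.*

**Corollary 6 (Trade-off result).** *If also $R\ge R^\star$, then `SHAP-TSN` has regret $O(R)$ and error $O(\varepsilon(R))$.*

The proofs never use that the arms are constant vectors. These three results therefore hold for any finite set $\mathcal U_{\mathcal E}$ of super arms, such as cluster-wise switchbacks, with $|\mathcal U_{\mathcal E}|$ in place of $K$.

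**Comparison with the baseline algorithms.** Take $K=2$ and measure the squared error in units of $1/(NR)$.

- The `EXP3-TSN` algorithm of Zhang and Wang pays $\Omega(N)$, by Proposition 1.
- Repeating the design of Kandiros et al. (2024) guarantees $O(\lambda)$. Here $\lambda$ has order $d^2$ on $d$-regular networks of girth at least five, and order $N$ once a unit has $\Omega(N)$ neighbors. That design does not use the fact that $Y$ is constant in time.
- A single rollout, which is our routine with $k=1$, guarantees $O(d^2)$.

Averaging over orders gains a further factor of order $\min\{\log R,d\}$ over the single rollout. By Theorem 2, no policy gains more.

## 6 Extension to bounded-degree networks

The network of Theorem 2 has hubs. Without them, the price is nearly linear already at polynomial budgets.

**Theorem 7.** *Assume Condition 1(a) and $N\ge2(d+1)$.*

*(i) On every network of maximum degree at most $d$, `SHAP-TSN` with a suitable partition satisfies Theorems 4 and 5 with $\kappa(R)$ replaced by $d\log(2+d/\log R)$.*

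*(ii) Consider any $d$-regular network whose adjacency eigenvalues, other than the top one, are at most $2\sqrt d$ in absolute value. On this network, both conclusions of Theorem 2 hold with $\kappa(R)$ replaced by $d$.*

For fixed $d$, a uniformly random $d$-regular network satisfies the hypothesis of (ii) with probability tending to one as $N\to\infty$ (Friedman, 2008).

## 7 Conclusion and future work

Interfering units can serve as controls against a common shock, and the worst-case price is $\Theta(d+d^2/\log R)$ under Condition 1. Three questions remain open: (i) whether the logarithmic factor in Theorem 7(i) is necessary; (ii) what happens for budgets or populations below Condition 1; and (iii) what changes for exposure arms realized by many assignments, whose sampling noise need not decrease with $N$.

# Supplementary Material

Appendix A proves a general lower bound and Proposition 1. Appendix B proves Theorem 2. Appendix C proves the results of Section 5 and Theorem 3. Appendix D proves Theorem 7, and Appendix E collects auxiliary lemmas.

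## A A General Lower Bound and Proof of Proposition 1

Fix a network and the set $\mathcal A$ of super arms that the learner may play. Give each unit $i$ a nonempty list $W_i$ of members of $\Gamma_i$, with repetitions allowed.

The *cell* of $i$ under $A$ is $\gamma_i(A)=(W_i,A|_{W_i})$, so units with the same list share their cells. A cell is *pure* if it shows a single treatment, and *mixed* otherwise. Let $\phi_\gamma\in\mathbb R^{\mathcal K}$ be the vector of treatment frequencies in cell $\gamma$. Let $\bar\phi(A)=\frac1N\sum_i\phi_{\gamma_i(A)}$, and let $m(A)$ be the fraction of units whose cell is mixed.

**Definition 8.** A *$(B,R)$-disguise* is a deterministic rule that reads any sequence $A_1,A_2,\ldots\in\mathcal A$. At time $t$, using only $A_1,\dots,A_t$, it outputs a vector $g_t\in\mathbb R^{\mathcal K}$ and a permanent label $y_\gamma\in\mathbb R^{\mathcal K}$ for each cell first visited at time $t$. Pure cells receive $y_\gamma=\phi_\gamma$. Whenever $\sum_{s\le t}m(A_s)\le120R$, we require
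$$\|g_t-\bar\phi(A_t)\|^2+\sum_{\gamma\text{ new at }t}\|\phi_\gamma-y_\gamma\|^2+\sum_i\|y_{\gamma_i(A_t)}-g_t\|^2\le B\,m(A_t).\tag{1}$$

**Lemma 9.** *Suppose a $(B,R)$-disguise exists.*

*(i) If $R\ge K$ and $\mathcal R(\pi)\le R$, then $e(\pi,\hat\Delta)=\Omega\big(\sqrt{K/((1+B)R)}\big)$.*

*(ii) Every policy has $\mathcal R(\pi)=\Omega\big(\min\{R,\sqrt{KT},(KT^2/B)^{1/3}\}\big)$, where $1/0=\infty$.*

**Proof.** *Step 1: priors.* Let $p(z)=16\cos^2(8\pi z)$ on $[-\frac1{16},\frac1{16}]$. The function $\sqrt p$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $64\pi^2$. Hence
$$H^2\big(p,p(\cdot-s)\big):=\tfrac12\int\big(\sqrt{p(z)}-\sqrt{p(z-s)}\big)^2dz\le320s^2.\tag{2}$$
Let the noise have density $p$. Before the experiment, draw all shocks $f_t$, and one variable $U_\gamma$ for each mixed cell, independently from $p$.

Fix $\delta,\theta\in(0,\frac18]$. For $a\ge1$, prior $a$ sets
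$$Y_i(A)=\tfrac58-\delta(1-\phi_{\gamma,0})+\mathbf 1\{\gamma\text{ mixed}\}\big(U_\gamma-\tfrac14\big)+\theta\phi_{\gamma,a},\qquad\gamma=\gamma_i(A).$$
Prior $0$ omits the last term. All outcomes and rewards lie in $[\frac1{16},\frac78]$, so every draw is a valid instance. The effect $\Delta^{(a,0)}$ equals $-\delta$ under prior $0$ and $\theta-\delta$ under prior $a$.

Under prior $0$, playing $A$ costs at least $\delta(1-\bar\phi_0(A))+\frac3{16}m(A)$. If $\mathcal R(\pi)\le R$, it follows that
$$\mathbb E_0\sum_t\big(1-\bar\phi_0(A_t)\big)\le R/\delta,\qquad\mathbb E_0\sum_tm(A_t)\le6R.\tag{3}$$

*Step 2: hiding the effect.* Under prior $a$, define
$$U'_\gamma=U_\gamma+\theta(\phi_{\gamma,a}-y_{\gamma,a}),\qquad f'_t=f_t+\theta g_{t,a},\qquad\eta'_{i,t}=\eta_{i,t}+\theta\big(y_{\gamma_i(A_t),a}-g_{t,a}\big),$$
where $U'_\gamma$ is defined at the first visit to $\gamma$. Under prior $0$, let the primed variables equal the unprimed ones. Pure cells have $y_\gamma=\phi_\gamma$, so under every prior
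$$r_{i,t}=\tfrac58-\delta(1-\phi_{\gamma,0})+\mathbf 1\{\gamma\text{ mixed}\}\big(U'_\gamma-\tfrac14\big)+f'_t+\eta'_{i,t},\qquad\gamma=\gamma_i(A_t).$$

Consider the process that reveals, in each round, first $A_t$ and then that round's new primed variables. At the end it reveals $\hat\Delta$. Let $P_a$ be its law under prior $a$. The rewards are the same function of this process under every prior. So the conditional laws of $A_t$ and $\hat\Delta$ given the past do not depend on the prior.

Given the past and $A_t$, the new primed variables are independent with density $p$ under $P_0$. Under $P_a$ they are shifted by amounts determined by $A_1,\dots,A_t$. Let $D_a$ be the sum of all squared shifts over the $T$ rounds. Since $H^2$ is subadditive over products, (2) and Lemma 10 give
$$\mathrm{TV}(P_0,P_a)\le\tfrac1{10}+P_0\big(320D_a>\tfrac1{200}\big).\tag{4}$$

*Step 3: averaging over arms.* Let $E=\{\sum_tm(A_t)\le120R\}$. By (3), $P_0(E^c)\le\frac1{20}$. We also have
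$$\sum_{a\ge1}g_{t,a}^2\le2\|g_t-\bar\phi(A_t)\|^2+2\big(1-\bar\phi_0(A_t)\big).$$
On $E$, inequality (1) therefore gives
$$\sum_{a\ge1}D_a\le2\theta^2\sum_t\big(Bm(A_t)+1-\bar\phi_0(A_t)\big).$$
By (3), some $a\ge1$ has $\mathbb E_0[D_a\mathbf 1_E]\le24\theta^2R(B+1/\delta)/K$. Put $c_1=10^{-8}$. Markov's inequality and (4) show that
$$\theta^2R(B+1/\delta)\le c_1K\quad\Longrightarrow\quad\mathrm{TV}(P_0,P_a)\le\tfrac14\ \text{ for some }a\ge1.\tag{5}$$

*Step 4: estimation.* Take $\delta=\frac18$ and $\theta^2=c_1K/(R(B+8))$. Then $\theta\le\frac18$ because $R\ge K$. For the arm $a$ in (5), the expected errors of $\hat\Delta^{(a,0)}$ under $P_0$ and $P_a$ sum to at least $\theta(1-\mathrm{TV}(P_0,P_a))\ge3\theta/4$. This proves (i).

*Step 5: regret.* It suffices to bound from below every $\rho>0$ with $\mathcal R(\pi)\le\rho$. Since $T\ge\sqrt{KT}$, we may assume $\rho\le\min\{R,T/64\}$. The disguise is then also a $(B,\rho)$-disguise.

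Take $\delta=4\rho/T$ and $\theta=2\delta$. Under prior $a\ge1$, the best arm has value $\frac58+\delta$, and playing $A$ costs at least $\delta\bar\phi_0(A)$. With $X=\frac1T\sum_t\bar\phi_0(A_t)\in[0,1]$, we obtain
$$2\rho\ge\delta T\big(\mathbb E_0[1-X]+\mathbb E_a[X]\big)\ge4\rho\big(1-\mathrm{TV}(P_0,P_a)\big).$$
Thus $\mathrm{TV}(P_0,P_a)\ge\frac12$ for every $a\ge1$, and the hypothesis of (5) fails with $\rho$ in place of $R$. That is,
$$64B\rho^3/T^2+16\rho^2/T>c_1K,$$
which proves (ii). ∎

**Proof of Proposition 1.** In case (a), take $\mathcal A=\mathcal U_{\mathcal E}$ and $W_i=(i)$. In case (b), let every $W_i$ consist of the unit adjacent to all others. In both cases all cells are pure, and in each round all units have the same frequency vector. Taking $g_t=\bar\phi(A_t)$ gives a $(0,R)$-disguise for every $R$. Apply Lemma 9. ∎

## B Proof of Theorem 2

We construct a network with a $(B,R)$-disguise such that $B=O(N/\kappa(R))$. Condition 1 gives $\kappa(R)\le N$ and $K\le R$, so Lemma 9 then proves the theorem.

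*Step 1: estimating frequencies from a history.* Let $h=\lfloor d/4\rfloor$, $n=32h$ and $M=\lceil16000R\rceil$. Call the units $1,\dots,n$ *hubs*. A *type* is a list $\omega=(\alpha,\beta)$ with two halves $\alpha,\beta\in[n]^h$. For $x\in\mathcal K^n$, let $\mu(x)$ be its vector of treatment frequencies, and let $\mu_W(x)$ be the same vector computed along a list $W$.

Let $\mathbf z$ be a finite sequence in $\mathcal K^n$ with last element $x$. Its *anchor* $z$ for the type $\omega$ is the first element of $\mathbf z$ that agrees with $x$ on $\alpha$. Define
$$y(\omega,\mathbf z)=\mu(z)+\mu_\beta(x)-\mu_\beta(z).\tag{6}$$
This vector is within squared distance $8$ of every probability vector. We claim that, for $\mathbf z$ of length $M$ and a uniformly random type,
$$\mathbb E\|y(\omega,\mathbf z)-\mu(x)\|^2\le2(1+\log M)/h^2.\tag{7}$$

Let $\operatorname{dist}$ denote relative Hamming distance. An element at distance more than $s$ from $x$ agrees with $x$ on $\alpha$ with probability at most $e^{-hs}$. Therefore
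$$\mathbb E\operatorname{dist}(x,z)\le\int_0^\infty\min\{1,Me^{-hs}\}\,ds=\frac{1+\log M}h.$$
Given $\alpha$, the anchor is fixed. The vector $\mu_\beta(x)-\mu_\beta(z)$ is then an average of $h$ i.i.d. vectors with mean $\mu(x)-\mu(z)$ and mean squared norm $2\operatorname{dist}(x,z)$. Its variance is at most $2\operatorname{dist}(x,z)/h$, which proves (7).

*Step 2: a small family of types.* Let $G=\lceil C_1h^3\min\{R,2^d\}\log K\rceil$, and draw $G$ types independently and uniformly. We require three properties, and bound their failure probabilities by Lemma 11 and a union bound.

- **(P1)** Each hub occurs in at most $G/8$ types. A given hub occurs in a random type with probability at most $1/16$. The failure probability is at most $ne^{-G/48}$.

- **(P2)** Each non-constant $x\in\mathcal K^n$ is non-constant along at least $G/66$ types. Given the first entry of a type, some hub has a different treatment. The other entries hit that hub with probability at least $1-(1-1/n)^{2h-1}\ge1/33$. The failure probability is at most $K^ne^{-G/264}$.

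- **(P3), if $R\le2^d$.** For every $\mathbf z$ of length $M$, the average of $\|y(\omega,\mathbf z)-\mu(x)\|^2$ over the types is at most $4(1+\log M)/h^2$. Each term is at most $8$, so by (7) the failure probability is at most $K^{nM}e^{-G/(12h^2)}$. The property extends to shorter sequences by repeating the last element.

- **(P3), if $R>2^d$.** For every $x$, the average of $\|\mu_\omega(x)-\mu(x)\|^2$ is at most $1/h$. Each term is at most $2$ and has mean at most $1/(2h)$. The failure probability is at most $K^ne^{-G/(12h)}$.

For a large universal $C_1$, the three relevant probabilities sum to less than one. Fix a family with all three properties. For $C_0$ large, Condition 1(b) gives $N\ge h^2G$ and $N\ge n$.

*Step 3: the network.* Split all units, hubs included, into $G$ groups with sizes in $[N/(2G),2N/G]$. Units of the $j$-th group use the $j$-th type as their list $W_i$. Join each unit to the hubs in its list, omitting loops.

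There are at most $2hN$ edges, so the average degree is at most $d$. By (P1), $|\Gamma_i|\le2h+1+N/4\le N/2$ for all $i$. Hence the network lies in $\mathcal G(N,d)$.

*Step 4: the disguise.* Let $x_t$ be the restriction of $A_t$ to the hubs, and put $g_t=\mu(x_t)$. If $x_t$ is constant, all cells are pure and the left side of (1) vanishes. Otherwise $m(A_t)\ge1/132$ by (P2). It therefore suffices to bound the left side of (1) by $O(N/\kappa(R))$ for non-constant $x_t$.

Suppose first that $R>2^d$, so that $\kappa(R)\le3d$. Take $y_\gamma=\phi_\gamma$. By (P3), the left side of (1) is at most $2+2N/h=O(N/\kappa(R))$.

Suppose now that $R\le2^d$, so that $\kappa(R)\le2d^2/\log R$. Let $\mathbf z_t$ list the $K$ constant vectors, followed by the non-constant members of $x_1,\dots,x_t$ in order. Give a new cell of type $\omega$ the label $y(\omega,\mathbf z_t)$. Two facts make this valid.

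- A pure cell is anchored at the matching constant vector, so (6) returns $\phi_\gamma$.
- Suppose a mixed cell is visited again at a time $t'>t$. Then $x_{t'}$ and $x_t$ agree on both $\alpha$ and $\beta$, and $\mathbf z_{t'}$ extends $\mathbf z_t$. The anchor is unchanged, so $y(\omega,\mathbf z_{t'})=y(\omega,\mathbf z_t)$.

Thus, whenever $x_t$ is non-constant, every unit of type $\omega$ carries the label $y(\omega,\mathbf z_t)$, whether or not its cell is new.

If $\sum_{s\le t}m(A_s)\le120R$, then $\mathbf z_t$ has length at most $K+132\cdot120R\le M$. At most $G$ cells are new in any round. By (P3) and $G\le N/h^2$, the left side of (1) is at most
$$2+8G+\frac{8N(1+\log M)}{h^2}=O\Big(\frac{N\log R}{d^2}\Big)=O\Big(\frac N{\kappa(R)}\Big).\qquad∎$$

## C Proof of the Results in Section 5 and of Theorem 3

Steps 1–4 apply to any partition with $q\le5d$ and nonempty sets $F_c$.

*Step 1: an exact identity.* Fix a block of size $\ell$ and drop it from the notation. Order its classes as $c_1,\dots,c_\ell$, and let $x_j=\{c_1,\dots,c_j\}$. Passing from $A^{x_{j-1}}$ to $A^{x_j}$ changes no outcome in $F_{c_j}$. Hence
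$$\bar Y(A^{x_j})-\bar Y(A^{x_{j-1}})=\big\langle u_{c_j},Y(A^{x_j})-Y(A^{x_{j-1}})\big\rangle.$$
Summing over $j$, with $u_{c_0}=u_{c_{\ell+1}}=0$, gives
$$\bar Y(A^{x_\ell})-\bar Y(A^{x_0})=\sum_{j=0}^\ell\big\langle u_{c_j}-u_{c_{j+1}},Y(A^{x_j})\big\rangle.$$
Now average over a uniformly random order. The set $x_j$ is a uniform $j$-subset. Given $x_j$, the class $c_j$ is uniform inside it and $c_{j+1}$ is uniform outside it. The right side becomes $\sum_x\langle v_x,Y(A^x)\rangle$. The left sides telescope across blocks, so
$$\sum_{\mathcal B,x}\big\langle v_{\mathcal B,x},Y(A^{\mathcal B,x})\big\rangle=\Delta^{(a,0)}.$$
Every $u_c$ is orthogonal to $\mathbf 1$, so the shocks cancel. Therefore `Compare`$(a)$ returns $\Delta^{(a,0)}$ plus a fixed linear combination of fresh noises.

*Step 2: the size of the weights.* We have $\|u_c\|^2=1/|F_c|-1/N$. Put $Q_{\mathcal B}=\sum_{c\in\mathcal B}1/|F_c|$, and let $\bar u$ be the average of the $u_c$ in the block. The empty set and the full block each have $\|v_x\|=\|\bar u\|\le\sqrt{Q_{\mathcal B}/\ell}$.

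For $0<j<\ell$ and a uniform $j$-subset $x$, the variance formula for sampling without replacement gives
$$\mathbb E\Big\|\operatorname*{avg}_{c\in x}u_c-\operatorname*{avg}_{c\in\mathcal B\setminus x}u_c\Big\|^2=\frac{\ell}{j(\ell-j)(\ell-1)}\sum_{c\in\mathcal B}\|u_c-\bar u\|^2\le\frac{2Q_{\mathcal B}}{j(\ell-j)}.$$
By Jensen's inequality, $\sum_{|x|=j}\|v_x\|\le\sqrt{2Q_{\mathcal B}/(j(\ell-j))}$. By convexity,
$$\sum_{j=1}^{\ell-1}\frac1{\sqrt{j(\ell-j)}}\le\int_0^\ell\frac{dz}{\sqrt{z(\ell-z)}}=\pi.$$
Thus $\sum_x\|v_x\|$ is at most $2\sqrt{Q_{\mathcal B}}$ if $\ell=1$, and at most $\sqrt2(1+\pi)\sqrt{Q_{\mathcal B}}\le6\sqrt{Q_{\mathcal B}}$ otherwise. Cauchy–Schwarz over the $J$ blocks gives $\sum_{\mathcal B,x}\|v_{\mathcal B,x}\|\le\Lambda$.

*Step 3: estimation.* By Condition 1(a), the number of rounds in one call of `Compare` is at most
$$\frac R{4K}+J2^k\le\frac R{4K}+5d\sqrt R\le\frac R{2K}.$$
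Its noise is sub-Gaussian with variance proxy at most
$$\frac{4K\Lambda}R\sum_{\mathcal B,x}\|v_{\mathcal B,x}\|\le\frac{4K\Lambda^2}R=\sigma^2.$$
Different calls use independent noises. So the estimates are unbiased, and
$$e(\pi,\hat\Delta)\le\sqrt2\,\sigma.\tag{8}$$

*Step 4: regret.* Stage 1 lasts at most $R$ rounds, and each costs at most $1$. The first $K$ pulls of MOSS incur exactly the sum of the gaps. By Lemma 12, the gaps of the last $K$ pulls therefore have expected sum at most $39\sqrt2K\sigma$. A uniform choice among these pulls has expected gap at most $56\sigma$.

If INF is used instead, condition on the noises of stage 2. The rewards then form a fixed table with entries in $[0,1]$, and the regret is $O(\sqrt{KT})$. In either case,
$$\mathcal R(\pi)\le R+O\big(\min\{\sqrt{KT},T\sigma\}\big).\tag{9}$$

*Step 5: the partition.* Give unit $j$ the weight $|\Gamma_j|\le N/2$. Scan the units, adding each to the current class unless this would push the weight of the class above $N/2$. In that case, open a new class. Every class then has $|F_c|\ge N/2$. Any two consecutive classes together weigh more than $N/2$, so
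$$\text{a set of total weight }w\text{ yields at most }4w/N+1\text{ classes.}\tag{10}$$
The whole population weighs at most $(d+1)N$. Hence $q\le4d+5\le5d$ and $Q\le10d/N$.

Condition 1(a) gives $k\ge\frac12\log R$, so $J\le1+10d/\log R$. Thus $JQ\le100\kappa(R)/N$ and $\sigma\le120\,\varepsilon(R)$.

Now (8) and (9) prove Theorems 4 and 5. Corollary 6 follows from the characterization of $R\ge R^\star$ in Section 3.3. Theorem 3 follows from Corollary 6 and Theorem 2, with part (ii) applied at $R=R^\star$. ∎

## D Proof of Theorem 7

**(i)** Let $s=\lceil\log_2(2+d/\log R)\rceil$, so that $2\le s\le d$. Start with $Z_0=\mathcal U$. For $j=1,\dots,s$, let $I_j$ consist of the $\lfloor N/(2d+2)\rfloor$ units with the smallest values of $|\Gamma_i\cap Z_{j-1}|$. Set
$$V_j=Z_{j-1}\setminus\Gamma(I_j),\qquad Z_j=Z_{j-1}\cap\Gamma(I_j).$$
Then $F_j\supseteq I_j$, so $|F_j|\ge N/(4d+4)$. The average of $|\Gamma_i\cap Z_{j-1}|$ over all units is at most $(d+1)|Z_{j-1}|/N$. Hence
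$$|Z_j|\le\sum_{i\in I_j}|\Gamma_i\cap Z_{j-1}|\le|Z_{j-1}|/2.$$

Partition the remainder $Z_s$ as in Step 5 of Appendix C. By (10), the number $q'$ of further classes satisfies
$$q'\le4(d+1)2^{-s}+1\le\min\{d+2,\ 5\log R+1\}.$$
Thus $q=s+q'\le5d$. Since $s=O(\log d)$ and $R\ge d^2$, we also have $q=O(\log R)$, so $J=O(1)$. Finally,
$$NQ\le4(d+1)s+2q'=O\big(d\log(2+d/\log R)\big).$$
Apply (8) and (9).

**(ii)** Let $W_i$ list the $d$ neighbors of $i$. Take $y_\gamma=\phi_\gamma$ and $g_t=\bar\phi(A_t)$. Fix a round, and write $g=g_t$ and $\phi_i=\phi_{\gamma_i(A_t)}$. By regularity, $g$ is the vector of treatment frequencies in the whole population.

Apply the eigenvalue bound to the centered indicator vector of each treatment. This gives
$$\sum_i\|\phi_i-g\|^2\le\frac{4N}d\sum_ag_a(1-g_a)=\frac{4N}d\big(1-\|g\|^2\big).$$
The quantity $1-\|\phi_i\|^2$ is at most $1$ and vanishes on pure cells. Therefore
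$$m(A_t)\ge\frac1N\sum_i\big(1-\|\phi_i\|^2\big)=1-\|g\|^2-\frac1N\sum_i\|\phi_i-g\|^2\ge\Big(1-\frac4d\Big)\big(1-\|g\|^2\big).$$
Since $d\ge5$, inequality (1) holds with $B=20N/d$ for every $R$. Apply Lemma 9. ∎

## E Auxiliary Lemmas

**Lemma 10 (Sequential Hellinger bound).** *Let $P,P'$ be laws of a finite sequence $(Z_1,\dots,Z_L)$, specified by conditional kernels. Suppose that the two kernels for $Z_j$ have squared Hellinger distance at most $b_j(Z_1,\dots,Z_{j-1})$. Then for $\xi\in(0,1)$,*
$$\mathrm{TV}(P,P')\le\sqrt{2\xi}+P\Big(\sum_jb_j>\xi\Big).$$

**Proof.** Let $P''$ use the kernel of $P'$ at step $j$ if $b_1+\dots+b_j\le\xi$, and the kernel of $P$ otherwise. Along every path, the squared Hellinger distances between the kernels of $P$ and $P''$ sum to at most $\xi$.

By induction on $L$, this pathwise bound implies $\int\sqrt{dP\,dP''}\ge1-\xi$. Indeed, if the first step has squared distance $b$, the integral is at least $(1-b)(1-(\xi-b))\ge1-\xi$. Hence $\mathrm{TV}(P,P'')\le\sqrt{2\xi}$.

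The measures $P'$ and $P''$ coincide on $E=\{\sum_jb_j\le\xi\}$. So for every event $F$,
$$P(F)-P'(F)\le P(E^c)+P(F\cap E)-P''(F\cap E)\le P(E^c)+\sqrt{2\xi}.\qquad∎$$

**Lemma 11 (Chernoff bounds).** *Let $\bar X$ be the average of $G$ i.i.d. variables in $[0,1]$. If their mean is at most $b$, then $\mathbb P(\bar X\ge2b)\le e^{-Gb/3}$. If their mean is at least $b$, then $\mathbb P(\bar X\le b/2)\le e^{-Gb/8}$.*

**Lemma 12 (MOSS and INF; Audibert and Bubeck, 2009).**

*(i) MOSS begins by pulling each arm once. On any $K$-armed 1-sub-Gaussian bandit with gaps $\Delta_a$, its expected regret over $L\ge K$ pulls is at most $39\sqrt{KL}+\sum_a\Delta_a$ (Lattimore and Szepesvári, 2020, Theorem 9.1).*

*(ii) For any fixed table of rewards in $[0,1]$ with $K$ arms and at most $T$ rounds, INF has expected regret $O(\sqrt{KT})$.*
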